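\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Exhaustive Search is Nearly Optimal for Deep Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bienstock, Mu\~noz and Pokutta gave a linear program for training deep neural networks and asked whether its exponential dependence on the depth can be avoided. We show that it cannot, by any method, and we determine the exponent up to polylogarithmic factors. Training a fully-connected ReLU network is NP-hard under randomized reductions already with one input, one output and two neurons per layer, while one neuron per layer is tractable. For every width $w\ge2$ and every depth $k$ above a constant, grid search takes time $2^{O(\kappa)}$ with $\kappa=k^2w^2\log w$, and under the randomized Exponential Time Hypothesis every algorithm needs time $2^{\kappa/\polylog\kappa}$. The lower bound holds when the data can be fit exactly, the algorithm may enlarge width and depth by any constant factor, and it only has to beat a constant predictor. Under an assumption on local pseudorandom generators, even polynomial overparameterization leaves the exponent at $\kappa^{1-o(1)}$.
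\end{abstract}

\maketitle

\section{Introduction}

To train a neural network is to solve the \emph{empirical risk minimization (ERM)} problem
\begin{equation}\label{eq:erm}
\min_{\phi\in\Phi}\ \frac1D\sum_{i=1}^D\ell\big(f(x^i,\phi),y^i\big),
\end{equation}
where $f$ is an architecture with parameter space $\Phi$, $\ell$ is a loss function and $(x^i,y^i)_{i=1}^D$ is a sample. Bienstock, Mu\~noz and Pokutta \cite{BMP} encoded all such problems for a given architecture, up to an additive error $\epsilon$, in one polytope. Take a fully-connected ReLU network of width $w$ and depth $k$, with $\Phi=[-1,1]^N$ and fixed input and output dimensions. Their polytope then has size $D\,(w^{O(k^2)}/\epsilon)^{O(N)}$. They left open whether the dependence on $N$ or on $k$ can be made polynomial.

The polytope is built by listing all parameter vectors on a fine grid. So the underlying question is whether the layered structure of a network lets us do substantially better than trying all parameter values. The best case for a positive answer is a deep and narrow network with scalar input. Its graph has bounded treewidth, and the known reductions, which need many input coordinates or many neurons in a layer, do not apply.

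We show that the answer is negative in this case, and for every other width as well. As in \cite{BMP}, data and parameters are scaled to $[-1,1]$.

\subsection{Related Work}

Blum and Rivest \cite{BR} proved that training a three-node threshold network is NP-hard when the input dimension is part of the input. For ReLU networks with one hidden layer, Arora et al.\ \cite{ABMM} gave an exact algorithm, and lower bounds in terms of the dimension and the accuracy appear in \cite{GKMR,FHN}. Froese and Hertrich \cite{FH} proved NP-hardness in dimension two with growing width, which settles the dependence on $N$ for exact training of shallow networks. Exact training is also $\exists\R$-complete in several settings \cite{AKM,BHJMW}. Lee \cite{Lee} shows that minimizing the number of neurons in two hidden layers, under an $L^p$ constraint, is NP-hard in every fixed dimension.

For deeper networks, Brand, Ganian and Rocton \cite{BGR} identify tractable architectures, Doron-Arad \cite{DA} proves hardness for discrete parameter sets, and Doron-Arad and Mossel \cite{DAM} study a bounded-precision model. We know of no earlier hardness result for fully-connected ReLU networks with continuous parameters in which both the width and the input dimension are constant.

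Our proof builds on two known ideas. The first is due to Hirahara \cite{Hir}. He attaches random strings to the variables of a constraint system and uses secret sharing to force any good hypothesis to remember the strings of a good assignment. The second is \emph{bit extraction}, which lets a deep network store many bits in each weight \cite{BMM,BHLM,Yar,VYS}. We also use the max-min strings of Hanin and Sellke \cite{HS}, and inner-product masks in the style of Goldreich and Levin \cite{GL}. What is new here is a memory whose capacity is optimal up to an absolute constant, for normalized weights and for every width from two upwards, together with a reduction that loses only a constant factor of this capacity. Section~\ref{sec:poly} follows the use of local pseudorandom generators by Daniely and Vardi \cite{DV}.

\subsection{Contribution}

For a network with $k$ hidden layers of width $w\ge2$, put
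\[
\kappa=\kappa(w,k)=k^2w^2\log w=\Theta(Nk\log w)\qquad(k\ge2).
\]
This is the number of bits needed to specify the network to constant accuracy. Table~\ref{tab} summarizes the results.

\subsubsection{Depth alone makes training hard}
With scalar input and width two, it is NP-hard under randomized reductions to distinguish samples that can be fit exactly from samples on which no network noticeably beats the constant $1/2$. Hence no algorithm is polynomial in the depth unless $\mathrm{NP}=\mathrm{RP}$. Width one is tractable (Appendix~\ref{sec:one}).

\subsubsection{The exponent}
A sharper Lipschitz estimate reduces the size of the polytope of \cite{BMP} to $2^{O(\kappa)}D$ for fixed $\epsilon$. Under the randomized Exponential Time Hypothesis (ETH), no algorithm or efficiently constructible linear program improves the exponent by more than a polylogarithmic factor.

\subsubsection{Overparameterization}
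These lower bounds survive if the algorithm may multiply width and depth by any constant. For bounded width it may even use arbitrary real weights and any graph with $O(N)$ parameters. Under a cryptographic assumption, the bound $2^{\kappa^{1-\eta}}$ holds for every $\eta>0$ against networks of any polynomial size.

\begin{table}[ht]
\centering
\caption{Time needed for training with scalar input and a small fixed additive error, omitting polynomial factors in the sample size. Lower bounds assume the randomized ETH, and $k_0$ is a constant.}\label{tab}
\begin{tabular}{lll}
\hline
Architecture & Lower bound & Upper bound\\
\hline\hline
$w=1$ & & $\poly(k)$\\
fixed $w\ge2$ & $2^{k^2/\polylog k}$ & $2^{O(k^2)}$\\
fixed $k\ge k_0$ & $2^{w^2/\polylog w}$ & $2^{O(w^2\log w)}$\\
$w\ge2$, $k\ge k_0$ & $2^{\kappa/\polylog\kappa}$ & $2^{O(\kappa)}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} collects the tools and proves the upper bound. Section~\ref{sec:tables} shows how to store $\Omega(\kappa)$ bits in a network and read them back. Section~\ref{sec:red} gives the reduction and the main theorem, and Section~\ref{sec:cons} derives the running time bounds. Section~\ref{sec:poly} treats polynomial overparameterization, and Section~\ref{sec:concl} concludes.

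\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{0,z\}$. Logarithms are binary.

\subsection{Neural Networks}

\begin{definition}
The class $\cN(w,k)$ consists of the functions
\[
f=T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1:\R\to\R,
\]
where the $T_i$ are affine, the $k$ hidden layers have width $w$, and every weight and bias lies in $[-1,1]$. The class $\cR(P)$ consists of the functions $\R\to\R$ computed by ReLU networks on any acyclic graph, with a linear output and at most $P$ weights and biases, which may be arbitrary reals.
\end{definition}

A network in $\cN(w,k)$ has $N=(k-1)w^2+(k+2)w+1\le4kw^2$ parameters. The class grows with $w$ and $k$, because we can add idle neurons and identity layers. We consider the absolute loss $|z-y|$ and the quadratic loss $(z-y)^2$.

\begin{lemma}\label{lem:lip}
If $(x,\phi),(x',\phi')\in[-1,1]^{1+N}$ differ by at most $\gamma$ in each coordinate, then $|f(x,\phi)-f(x',\phi')|\le(k+2)(w+1)^{k+1}\gamma$.
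\end{lemma}

\begin{proof}
By induction, the values in layer $i$ have absolute value at most $(w+1)^i$. Let $\Delta_i$ be the largest difference between the two computations in layer $i$. Then $\Delta_0\le\gamma$ and $\Delta_i\le w\Delta_{i-1}+(w+1)^i\gamma$. Hence $\Delta_i\le(i+1)(w+1)^i\gamma$, and we take $i=k+1$.
\end{proof}

\begin{corollary}\label{cor:upper}
For $w\ge2$ and either loss, \eqref{eq:erm} can be solved over $\cN(w,k)$ to additive error $\epsilon$ in time $2^{O(\kappa+N\log(1/\epsilon))}$ times a polynomial in the input length. The polytope of \cite{BMP} can be taken of size $2^{O(\kappa+N\log(1/\epsilon))}D$.
\end{corollary}

\begin{proof}
The loss is $L$-Lipschitz in data and parameters jointly, with $L=w^{O(k)}$. So it suffices to try a grid of spacing $\epsilon/L$. The main theorem of \cite{BMP} gives a polytope of size $D\cdot O(L/\epsilon)^{N+2}$.
\end{proof}

\subsection{Counting networks}

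For a real function $f$, let $\bar f=\min\{1,\max\{0,f\}\}$ and $g_f=1-2\bar f$. For $y\in\{0,1\}$ we have $|f-y|\ge|\bar f-y|=\frac12(1-(-1)^yg_f)$. Therefore
\begin{equation}\label{eq:loss}
|f-y|\ge\tfrac12-\tfrac12(-1)^yg_f,\qquad (f-y)^2\ge\tfrac14-\tfrac12(-1)^yg_f .
\end{equation}
To bound either loss from below, it is thus enough to bound the correlation of $g_f$ with $(-1)^y$. The next lemma reduces this task to a finite family of functions.

\begin{lemma}\label{lem:count}
Let $X\subset[0,1]$ be finite, $w\ge2$, $C\in\mathbb N$ and $\theta\in(0,1)$.
\begin{enumerate}[(a)]
\item There is a family of $2^{O_{C,\theta}(\kappa)}$ functions $X\to[-1,1]$ such that, for every $f\in\cN(Cw,Ck)$, the function $g_f$ is uniformly within $\theta$ of a member.
\item There is a family of $2^{O(P^2+P\log|X|)}$ functions $X\to\{-1,1\}$ whose convex hull contains $g_f$ for every $f\in\cR(P)$.
\end{enumerate}
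\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:lip} by rounding the parameters to a grid.

Part (b) is the argument of Goldberg and Jerrum \cite{GJ}. Since $\bar f=\int_0^1\mathbf 1[f>\tau]\,d\tau$, it suffices to count the functions $\mathbf 1[f>\tau]$ on $X$. There are $2^{O(P^2)}$ graphs. Fix one of them, a point of $X$, and one of the at most $2^P$ sets of active neurons. Then $f-\tau$ and the input of each neuron are polynomials of degree at most $P+1$ in the parameters and $\tau$. The signs of all these polynomials, at most $(P+1)2^P|X|$ in total, determine $\mathbf 1[f>\tau]$ on $X$. By Warren's theorem \cite{War,GJ}, $m\ge v$ polynomials of degree $d$ in $v$ variables have at most $(8edm/v)^v$ sign vectors. The bound follows.
\end{proof}

\subsection{Label cover}

A \emph{label cover} instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a set $\Pi_e\subseteq\Sigma^2$ of allowed pairs for each edge. Its \emph{value} is the largest fraction of edges that receive an allowed pair under a labeling $U\cup V\to\Sigma$.

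\begin{theorem}[Bafna, Minzer, Vyas and Yun \cite{BMVY}]\label{thm:pcp}
For every $\rho>0$ there are an alphabet $\Sigma$, a constant $c$ and a polynomial-time algorithm that maps a 3-CNF formula with $s$ clauses to a label cover instance over $\Sigma$ with $O(s\log^cs)$ edges. The value is $1$ if the formula is satisfiable, and at most $\rho$ otherwise.
\end{theorem}

The \emph{randomized ETH} states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $O(2^{cs})$. By the sparsification lemma \cite{IPZ}, it does not matter whether we count clauses or variables.

\section{Storing tables in a network}\label{sec:tables}

We now build networks that read entries from stored tables. Only one real number passes from each stage of the computation to the next, which is what makes width two possible. Throughout this section $w\ge2$, and constants in $O(\cdot)$ are absolute unless a dependence is indicated.

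\subsection{Blocks and normalization}

A \emph{block of length $L$} is a sequence of $L$ ReLU layers, each with at most $w$ neurons, that reads one nonnegative number and ends in a single neuron. Its parameters may have absolute value up to $w^{c_1}$. Here $c_1$ is an absolute integer constant, large enough for the constructions below, all of whose parameters are $O(w^4)$. Blocks can be composed by concatenation.

\begin{lemma}\label{lem:norm}
The function computed by a block of length $L$ agrees on $[0,\infty)$ with a member of $\cN(w,k)$, for every $k\ge(c_1+1)L+1$.
\end{lemma}

\begin{proof}
Divide the weights of each layer by $w^{c_1}$ and the biases of layer $i$ by $w^{c_1i}$. All parameters now lie in $[-1,1]$, and the output is divided by $w^{c_1L}$. Copy the output to $w$ neurons. Then add $c_1L$ layers with all weights equal to one, each of which multiplies the value by $w$.
\end{proof}

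\subsection{Shifting intervals}

Let $\beta=\lfloor\log w\rfloor$, $B=2^\beta$ and $R=4B$. A \emph{window} is a set of the form $\{aR^2,\dots,(a+1)R^2-1\}$ with $a$ an integer. A window has at most $16w^2$ elements.

\begin{lemma}\label{lem:shift}
Let $1/\eta$ be an integer and let $J\subseteq\{0,\dots,1/\eta-1\}$ be a union of $m$ windows. Let $1\le A\le2R^2$, and let $t_j\in[0,A\eta]$ for $j\in J$. Then some block of length $O(m)$ maps $z$ to $z+t_j$ for all $j\in J$ and all $z\in I_j=[j\eta,(j+\frac12)\eta]$.
\end{lemma}

\begin{proof}
\emph{Case $w<16$.} We use two neurons per layer and $O(|J|)=O(m)$ layers.

We first handle monotone shifts. Let $K_0,\dots,K_{Q-1}\subseteq[0,2A]$ be intervals, ordered from left to right and separated by gaps of at least $\eta/2$. Let $r_i$ be the right endpoint of $K_i$. Let $0\le q_0\le\dots\le q_{Q-1}\le A$ with $q_i-q_{i-1}\le2A\eta$. Define $o_0(z)=q_0$ and
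\[
o_i(z)=\min\Big\{q_i,\ \max\big\{o_{i-1}(z),\ q_{i-1}+4A(z-r_{i-1})\big\}\Big\}.
\]
We claim that $o_i=q_l$ on $K_l$ for all $l\le i$. If $z\in K_l$ with $l<i$, then $r_{i-1}-z\ge(i-1-l)\eta/2$. So the affine term is at most $q_l$, and $o_i(z)=q_l$ by induction. If $z\in K_i$, the affine term is at least $q_{i-1}+2A\eta\ge q_i$, and so $o_i(z)=q_i$.

For an affine function $a(z)$, we have $\max\{o,a\}=a+\sigma(o-a)$ and $\min\{o,a\}=a-\sigma(a-o)$. Each of these operations thus takes one layer, whose other neuron keeps $z\ge0$. The parameters are $O(A^2)$. Hence a block of length $2Q$ computes $z+q_i$ on each $K_i$. The same holds for $z-q_i$, provided that it is nonnegative.

Now list $J$ as $j_0<\dots<j_{Q-1}$, and note that $Q\eta\le1$. First add $q_i=t_{j_i}+iA\eta$ on $I_{j_i}$. These shifts are nondecreasing, so the gaps do not shrink. Then subtract $iA\eta$ on the $i$-th shifted interval.

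\emph{Case $w\ge16$.} Let $v=\lfloor w/4\rfloor$. Split each window into $O(1)$ groups of $v^2$ consecutive integers, padding the last group with shifts equal to zero. We handle each group in three layers. Two neurons carry $z$ and the sum of the shifts found so far. For an integer $i$ put
\[
S_i(z)=\sigma(z-i\eta+\eta/2)-\sigma(z-i\eta).
\]
On $I_j$ this equals $\eta/2$ if $j\ge i$, and $0$ otherwise.

Consider the group $\{j_0+va+b:0\le a,b<v\}$. The first layer provides the values $S_{j_0+va}(z)$ for $0\le a\le v$. As affine functions of that layer we obtain
\[
U_a=S_{j_0+va}(z)-S_{j_0+v(a+1)}(z)\quad(0\le a<v),\qquad z'=z-j_0\eta-\sum_a2va\,U_a .
\]
The second layer keeps the $U_a$ and provides $V_b=S_b(z')-S_{b+1}(z')$ for $0\le b<v$. The third layer computes
\[
Z_b=\sigma\Big(\sum_a\frac{2t_{j_0+va+b}}{\eta}\,U_a-2A\Big(\frac\eta2-V_b\Big)\Big)\qquad(0\le b<v).
\]
Suppose that $z\in I_j$ with $j=j_0+va+b$ in the group. Then $U_a=V_b=\eta/2$, and all other $U$'s and $V$'s vanish. Hence $Z_b=t_j$, and the other $Z$'s are zero. If $j$ is outside the group, all $U$'s vanish, and so do all $Z$'s because $V_b\le\eta/2$. We add $\sum_bZ_b$ to the running sum. No layer has more than $3v+4\le w$ neurons, and the parameters are $O(w^2)$. A final neuron adds the running sum to $z$.
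\end{proof}

\subsection{Computing with strings}

A \emph{digit} is an element of $\{0,\dots,B-1\}$. We represent a string of digits by the number
\[
\langle d_1\cdots d_m\rangle=\sum_{i=1}^md_iR^{-i}.
\]
The digits after position $i$ contribute less than $R^{-i}/4$. With $\eta=R^{-i}$, the number therefore lies in the interval $I_j$ whose index has base-$R$ expansion $d_1\cdots d_i$.

A \emph{pass} transforms $d_1\cdots d_m$, where $m\ge2$, into a string $e_1\cdots e_{m'}$ given by
\[
e_l=\sum_{i=2}^m\varphi_{l,i}(d_1,d_i).
\]
The $\varphi_{l,i}$ are arbitrary digit-valued functions, subject to $e_l<B$ on the inputs considered. A pass can reorder, copy and delete digits. It can also apply a function to each digit, or choose between two substrings, under the control of $d_1$.

\begin{lemma}\label{lem:pass}
Every pass on strings of length $m$ is computed by a block of length $O(m)$.
\end{lemma}

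\begin{proof}
For $i=2,\dots,m$, step $i$ starts from the string $d_1d_i\cdots d_m$ followed by the $m'$ partial sums of the output, which are initially zero. Let $z$ represent this string. With $\eta=R^{-2}$ and $j=Rd_1+d_i$ we have $z\in I_j$. Deleting $d_i$ and updating the partial sums gives
\[
Rz+\tau_j,\qquad\text{where}\quad\tau_j=\frac{d_1-j}{R}+\sum_l\varphi_{l,i}(d_1,d_i)R^{-(1+m-i+l)}\in[-R,1].
\]
This equals $R(z+t_j)-R$ with $t_j=1+\tau_j/R\in[0,2]$. So the step is an application of Lemma~\ref{lem:shift} with one window and $A=2R^2$, followed by one neuron. A last step of the same kind, $z\mapsto Rz-d_1$, deletes $d_1$.
\end{proof}

\begin{lemma}\label{lem:scan}
Consider strings of a fixed length that begin with an \emph{address} of $S\ge2$ digits, whose first $S-2$ digits take at most $M$ different values. Assign to each address an arbitrary string, its \emph{word}. Some block of length $O(M)$ appends to each string the word of its address.
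\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shift} with $\eta=R^{-S}$ and $A=1$. The addresses lie in $M$ windows. If the strings have length $m\ge S$, the shift for an address with word $W$ is $R^{-m}\langle W\rangle\le\eta$.
\end{proof}

The cost in Lemma~\ref{lem:scan} does not depend on the length of the words. This is the source of the second factor $k$ in $\kappa$.

\subsection{Table lookups}

\begin{proposition}\label{prop:lookup}
For every $\nu\ge1$ there is $c_0=c_0(\nu)>0$ with the following property. For all $h\ge1$, $p\ge0$ and $G:\{0,1\}^{\nu h+p}\to\{0,1\}$ there is $k_0$ such that, for all $w\ge2$, $k\ge k_0$ and $n\le c_0\kappa/h$, there is a map
\[
x:[n]^\nu\times\{0,1\}^p\to[0,1],
\]
computable in time $\poly(\kappa)$, for which the following holds. For all tables $Y_1,\dots,Y_\nu:[n]\to\{0,1\}^h$, some $f\in\cN(w,k)$ satisfies
\[
f\big(x(u_1,\dots,u_\nu,z)\big)=G\big(Y_1(u_1),\dots,Y_\nu(u_\nu),z\big)\qquad\text{for all }u_1,\dots,u_\nu,z.
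\]
\end{proposition}

It is essential that $c_0$ does not depend on $h$, $p$ or $G$.

\begin{proof}
Let $M\ge h$ be an integer to be fixed later, and let $H$ be the largest integer with $h2^H\le M$. We store each table in $MB^2$ words. A word consists of $2^H$ segments of $h$ digits each. A segment holds $\beta$ table entries, the $i$-th of which is formed by the $i$-th bits of its $h$ digits. The number of entries available is
\begin{equation}\label{eq:entries}
MB^2\,2^H\beta\ \ge\ \frac{M^2w^2\log w}{16h}.
\end{equation}
We write an index $u$ as an address of $2+\lceil\log_BM\rceil$ digits, then $H$ bits that select a segment, then one digit that selects an entry. Every bit occupies a digit of its own. Let $x(u_1,\dots,u_\nu,z)$ represent the concatenation of the indices and $z$.

To read $Y_1(u_1)$, append the word using Lemma~\ref{lem:scan}. One pass moves the first segment bit to the front. Each of the next $H$ passes keeps the half of the word selected by the leading bit, and moves the next selector to the front. One more pass, controlled by the entry selector, replaces each of the remaining $h$ digits by its selected bit and moves the address of $u_2$ to the front. All other data are copied along. We read the other tables in the same way.

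Apart from the current word, the string has at most $m_0=O(\nu(\log M+h)+p)$ digits. The word has at most $M$ digits and is halved in each of the $H$ passes. By Lemma~\ref{lem:pass}, one lookup has length $O(M+(H+2)m_0)$.

We are left with a string of $\nu h+p$ bits. Evaluate a NAND circuit for $G$ with two passes per gate: the first copies one operand to the front, and the second appends the result. A last pass keeps only the output bit, and one neuron multiplies by $R$. The length of this stage depends only on $G$.

Since $(H+2)m_0=O_{\nu,h,p}(\log^2M)$, the total length is $O(\nu M)$ once $M$ is large in terms of $\nu,h,p$ and $G$. By Lemma~\ref{lem:norm} we may take $M=\lfloor k/(c_2\nu)\rfloor$ for an absolute constant $c_2$. Then \eqref{eq:entries} gives the claim with $c_0=1/(64c_2^2\nu^2)$.
\end{proof}

\section{From label cover to ERM}\label{sec:red}

We never try to control the weights of a network that fits our sample. We only use the fact that it is described by $O(\kappa)$ bits. Each label of each vertex receives a random secret. An example can be decoded from the secrets of an allowed pair of labels on its edge. A network has room for one secret per vertex, but not for many.

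\subsection{The distribution of examples}\label{sec:dist}

Fix a label cover instance $(U,V,E)$ without isolated vertices, put $q=|\Sigma|$, and let $t\ge1$. Replace each vertex by $t$ times as many copies as its degree. Each side now has $n=t|E|$ copies, and we identify each side with $[n]$.

A \emph{random test} $(e,u,v)$ consists of a uniform edge $e$ and uniform copies $u,v$ of its two endpoints. Both $u$ and $v$ are uniform on $[n]$. If a labeling of the copies passes a random test with probability $\pi$, then the original instance has value at least $\pi$. To see this, give each vertex the label of a random copy.

Let $\lambda\ge q$ be an integer. Choose independent uniform \emph{secrets} $F_{u,a},F'_{v,b}\in\F_2^\lambda$ for all copies $u,v$ and all labels $a,b$. Given the secrets, an example is drawn as follows.
\begin{enumerate}
\item Draw a random test $(e,u,v)$ and a uniform bit $y$.
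\item For each $(a,b)\in\Sigma^2$, draw uniform vectors $r_{ab},r'_{ab}\in\F_2^\lambda$.
\item If $(a,b)\in\Pi_e$, set $c_{ab}=y+r_{ab}\cdot F_{u,a}+r'_{ab}\cdot F'_{v,b}\in\F_2$. Otherwise let $c_{ab}$ be a uniform bit.
\item Output $(u,v,z)$ with label $y$, where $z=(c,r,r')$.
\end{enumerate}
The string $z$ has $p=q^2(2\lambda+1)$ bits.

Suppose that a labeling $u\mapsto a(u)$, $v\mapsto b(v)$ passes every test. Define
\[
Y_1(u)=\big(a(u),F_{u,a(u)}\big),\qquad Y_2(v)=\big(b(v),F'_{v,b(v)}\big).
\]
These entries have $h=\lambda+\lceil\log q\rceil\le2\lambda$ bits. Every example satisfies
\begin{equation}\label{eq:decode}
y=G\big(Y_1(u),Y_2(v),z\big),\qquad G\big((a,F),(b,F'),z\big)=c_{ab}+r_{ab}\cdot F+r'_{ab}\cdot F'.
\end{equation}
The function $G$ depends only on $q$ and $\lambda$.

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
Let $K\ge1$, $\theta\in(0,1)$ and $\Lambda=2K+12$. Suppose that the instance has value at most $\theta^3/\Lambda^2$, and that $2q^2\,2^{q^2-\lambda/2}\le\theta^2$. Let $\cG$ be a family of at most $2^{K\lambda n}$ functions $[n]^2\times\{0,1\}^p\to[-1,1]$, fixed before the secrets are chosen. With probability at least $15/16$ over the secrets, every $g\in\cG$ satisfies
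\[
\Ex\big[(-1)^yg(u,v,z)\big]\le3\theta .
\]
\end{lemma}

\begin{proof}
Fix $g$ and expand $g(u,v,z)=\sum_\xi\hat g_{uv}(\xi)(-1)^{\xi\cdot z}$. We write a frequency as $\xi=(T,\alpha,\alpha')$, matching $z=(c,r,r')$. Here $T\subseteq\Sigma^2$ and $\alpha_{ab},\alpha'_{ab}\in\F_2^\lambda$.

For a given test, let $\xi_T$ be the frequency with first part $T$, with $(\alpha_{ab},\alpha'_{ab})=(F_{u,a},F'_{v,b})$ for $(a,b)\in T$, and with $(\alpha_{ab},\alpha'_{ab})=(0,0)$ otherwise. The conditional mean of $(-1)^{y+\xi\cdot z}$ is $1$ if $\xi=\xi_T$ for some $T\subseteq\Pi_e$ of odd size, and $0$ otherwise. Hence
\begin{equation}\label{eq:fourier}
\Ex\big[(-1)^yg\mid e,u,v\big]=\sum_{T\subseteq\Pi_e,\ |T|\text{ odd}}\hat g_{uv}(\xi_T).
\end{equation}

\emph{Exposed labels.} For $a\in\Sigma$ and $F\in\F_2^\lambda$, let $W_{uv}(a,F)$ be the sum of $\hat g_{uv}(\xi)^2$ over those $\xi$ for which some $b$ satisfies $(a,b)\in T$ and $\alpha_{ab}=F$. Each $\xi$ is counted for at most $q$ values of $F$. So $\sum_FW_{uv}(a,F)\le q$ by Parseval's identity. Call $a$ \emph{exposed at $u$} if
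\[
\Ex\big[W_{uv}(a,F_{u,a})\mid u\big]\ge q\,2^{-\lambda/2},
\]
where the mean is over the random test. Define $W'_{uv}(b,F')$ and exposure of $b$ at $v$ in the same way, using $\alpha'$.

The function $F\mapsto\Ex[W_{uv}(a,F)\mid u]$ does not depend on the secrets, and it reaches the threshold at no more than $2^{\lambda/2}$ points. Thus the $2nq$ pairs of a copy and a label are exposed independently, each with probability at most $2^{-\lambda/2}$. The probability that some $g\in\cG$ exposes at least $\Lambda n$ pairs is at most
\[
2^{K\lambda n}\cdot2^{2nq}\cdot2^{-\Lambda n\lambda/2}\le2^{-4\lambda n}\le\tfrac1{16}.
\]
From now on assume that this does not happen, and fix $g\in\cG$.

\emph{Tests with an exposed pair.} Call a test \emph{open} if some $(a,b)\in\Pi_e$ has $a$ exposed at $u$ and $b$ exposed at $v$. At most $\theta n$ copies have more than $\Lambda/\theta$ exposed labels, and a random test meets one of them with probability at most $\theta$. Give each other copy a uniformly random exposed label, if it has one. An open test between such copies is then passed with probability at least $(\theta/\Lambda)^2$. Since the value is at most $\theta^3/\Lambda^2$, these tests have total probability at most $\theta$. The left side of \eqref{eq:fourier} is at most $1$, so open tests contribute at most $2\theta$.

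\emph{The remaining tests.} If a test is not open, each $T$ in \eqref{eq:fourier} contains a pair with a label that is not exposed. Therefore
\[
\sum_T\hat g_{uv}(\xi_T)^2\le\sum_{a\text{ not exposed at }u}W_{uv}(a,F_{u,a})+\sum_{b\text{ not exposed at }v}W'_{uv}(b,F'_{v,b}).
\]
The right side has mean at most $2q^22^{-\lambda/2}$ over a random test. There are at most $2^{q^2}$ sets $T$. By the Cauchy--Schwarz inequality, these tests contribute at most $(2^{q^2}\cdot2q^22^{-\lambda/2})^{1/2}\le\theta$.
\end{proof}

\subsection{The reduction}

Lemma~\ref{lem:sound} asks for a label cover soundness that depends on $K$ but not on the alphabet. Proposition~\ref{prop:lookup} keeps $K$ independent of the alphabet. This lets us choose all constants in order.

\begin{maintheorem}\label{thm:main}
For all $C\in\mathbb N$ and $\delta\in(0,1/4)$ there are constants $k_0,c$ and a randomized algorithm with the following properties. Its input is a 3-CNF formula with $s\ge2$ clauses and integers $w\ge2$, $k\ge k_0$ such that $\kappa(w,k)\ge c\,s\log^cs$.
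\begin{enumerate}[(a)]
\item In time $\poly(\kappa)$ it outputs a sample of $D=O(\kappa)$ points $(x^i,y^i)\in[0,1]\times\{0,1\}$.
\item If the formula is satisfiable, some $f\in\cN(w,k)$ has $f(x^i)=y^i$ for all $i$.
\item If the formula is unsatisfiable, then with probability at least $7/8$ every $f\in\cN(Cw,Ck)\cup\cR(C\sqrt\kappa)$ satisfies
\[
\frac1D\sum_{i=1}^D|f(x^i)-y^i|\ge\frac12-\delta,\qquad\frac1D\sum_{i=1}^D\big(f(x^i)-y^i\big)^2\ge\frac14-\delta .
\]
\end{enumerate}
\end{maintheorem}

\begin{proof}
Put $\theta=\delta/3$. By Lemma~\ref{lem:count} there is $C_1=C_1(C,\delta)\ge1$ with the following property. Whenever $\log|X|\le\sqrt\kappa$, the two families of that lemma, taken with $P=C\sqrt\kappa$, have at most $2^{C_1\kappa}$ members together.

Let $c_0=c_0(2)$ and $K=8C_1/c_0$. Apply Theorem~\ref{thm:pcp} with $\rho=\theta^3/(2K+12)^2$. This fixes $q$. Choose $\lambda\ge q$ as required by Lemma~\ref{lem:sound}. This fixes $h$, $p$ and $G$, and Proposition~\ref{prop:lookup} then provides $k_0$.

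Let $n_0=\lfloor c_0\kappa/h\rfloor$. If $c$ is large enough, the label cover instance has $|E|\le n_0$. Take $t=\lfloor n_0/|E|\rfloor$ and $n=t|E|$. Then
\[
n_0\ge n\ge\frac{n_0}2\ge\frac{c_0\kappa}{4h}\ge\frac{c_0\kappa}{8\lambda},\qquad\text{and so}\qquad C_1\kappa\le K\lambda n .
\]
The algorithm chooses the secrets and draws $D=\lceil2(C_1\kappa+4)/\theta^2\rceil$ independent examples as in Section~\ref{sec:dist}. It replaces each $(u,v,z)$ by the number $x(u,v,z)$ from Proposition~\ref{prop:lookup}. This proves (a). Part (b) follows from \eqref{eq:decode} and Proposition~\ref{prop:lookup}.

For (c), let $X$ be the image of the map $x$. It does not depend on the secrets and has at most $n^22^p$ points. After increasing $k_0$ we have $\log|X|\le\sqrt\kappa$. Let $\cG$ be the union of the two families of Lemma~\ref{lem:count}, composed with $x$.

By Lemma~\ref{lem:sound}, with probability at least $15/16$ all $g\in\cG$ have correlation at most $3\theta$ with $(-1)^y$. By Hoeffding's inequality, the probability that the empirical correlation of some $g\in\cG$ exceeds its true correlation by more than $\theta$ is at most $2^{C_1\kappa}e^{-D\theta^2/2}\le1/16$. Outside these two events, Lemma~\ref{lem:count} shows that $g_f$ has empirical correlation at most $5\theta$ for every $f$ in (c). Now apply \eqref{eq:loss} and $5\theta/2\le\delta$.
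\end{proof}

\begin{remark}
The constant function $1/2$ has losses $1/2$ and $1/4$, so the bounds in (c) are best possible up to $\delta$. For fixed $w$ we have $\sqrt\kappa=\Theta(N)$. In that case (c) covers all networks with $O(N)$ parameters, including those with skip connections or unbounded weights. The theorem extends to every input dimension by appending zero coordinates.
\end{remark}

\section{Consequences for algorithms and linear programs}\label{sec:cons}

Fix $C$ and $\delta$. \emph{Gap training} is the problem of distinguishing, given $w$, $k$ and a sample of size $O(\kappa)$, the conclusion of Main Theorem~\ref{thm:main}(b) from that of (c). Any training algorithm that finds a network in the larger class with absolute loss below $1/2-\delta$, whenever an exact fit exists in $\cN(w,k)$, solves gap training. We simply run it and evaluate its output.

\begin{corollary}
Gap training with $w=2$ is NP-hard under randomized reductions. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves \eqref{eq:erm} over $\cN(2,k)$ to additive error $1/5$, for either loss, in time polynomial in $k$ and the input length.
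\end{corollary}

\begin{proof}
Apply Main Theorem~\ref{thm:main} with $w=2$ and $k$ polynomial in $s$. For the second claim take $\delta<1/20$. Such an algorithm would put 3-SAT in $\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Call a family of pairs $(w,k)$ \emph{dense} if, given $t$, one can compute in time $\poly(t)$ a member with $t\le\kappa(w,k)=O(t)$. Examples are fixed width with growing depth, fixed depth with growing width, and $w=k$.

\begin{corollary}\label{cor:eth}
Assume the randomized ETH. There is a constant $c'$ such that, on every dense family with $w\ge2$ and $k\ge k_0$, no randomized algorithm solves gap training in time $O(2^{\kappa/\log^{c'}\kappa})$.
\end{corollary}

\begin{proof}
Given a formula with $s$ clauses, choose a member with $\kappa=\Theta(s\log^cs)$ to which Main Theorem~\ref{thm:main} applies. With $c'=c+1$, such an algorithm would decide satisfiability in time $2^{O(s/\log s)}$.
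\end{proof}

\begin{corollary}
Assume the randomized ETH, and take a family as in Corollary~\ref{cor:eth} for $C=1$ and $\delta=1/20$. There is a constant $c''$ such that no algorithm running in time $O(2^{\kappa/\log^{c''}\kappa})$ outputs, for each sample of size $O(\kappa)$, a linear program whose optimum is within $1/5$ of the least absolute loss over $\cN(w,k)$.
\end{corollary}

\begin{proof}
A linear program can be solved in time polynomial in its encoding length. Its optimum would distinguish loss $0$ from loss at least $9/20$. Take $c''=c'+1$.
\end{proof}

\begin{remark}
We compare these statements with the closest earlier ones.
(a) With the estimate of Lemma~\ref{lem:lip}, the polytope of \cite{BMP} has the optimal exponent up to polylogarithmic factors. This is so even among linear programs that are constructed after seeing the data.
(b) A network of width two has bounded degree and treewidth at most three, so sparsity of the graph does not make training tractable.
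(c) The reduction of Froese and Hertrich \cite{FH} has two advantages over ours: it is deterministic, and it applies to a single hidden layer. Ours applies to bounded width and scalar input, tolerates a constant additive error and a larger network, and nearly matches the upper bound.
\end{remark}

\section{Polynomial overparameterization}\label{sec:poly}

Main Theorem~\ref{thm:main} allows the trained network to be larger by a constant factor. We can allow any polynomial factor under an assumption on Goldreich's generator \cite{Gol}. It is a subexponential version of the assumption used in \cite{DV}; see \cite{AL} for candidate predicates.

\begin{assumption}\label{ass:prg}
For all $a\in\mathbb N$ and $\eta\in(0,1)$ there are $\nu$ and $G:\{0,1\}^\nu\to\{0,1\}$ with the following property. Draw $n^a$ independent uniform tuples $(u_1,\dots,u_\nu)$ of distinct elements of $[n]$. Label them either by independent uniform bits, or by $G(Y(u_1),\dots,Y(u_\nu))$ for one uniform $Y:[n]\to\{0,1\}$. No randomized algorithm running in time $O(2^{n^{1-\eta}})$ distinguishes the two cases with advantage $1/3$ for all large $n$.
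\end{assumption}

\begin{theorem}
Under Assumption~\ref{ass:prg}, for all $a\in\mathbb N$, $\eta\in(0,1)$ and $\delta>0$ there is $k_0$ such that the following holds on every dense family with $w\ge2$ and $k\ge k_0$. No randomized algorithm running in time $O(2^{\kappa^{1-\eta}})$ distinguishes, among samples of size $O(\kappa^{2a+1})$, those fit exactly by $\cN(w,k)$ from those on which every $f\in\cR(\kappa^a)$ has absolute loss at least $1/2-\delta$.
\end{theorem}

\begin{proof}
Take $\nu$ and $G$ from the assumption with parameters $2a+1$ and $\eta/2$. Apply Proposition~\ref{prop:lookup} with $h=1$ and $p=0$. Given $n$, choose an architecture with $n/c_0(\nu)\le\kappa=O(n)$, and encode the $D=n^{2a+1}$ tuples by the map $x$.

If the labels come from $Y$, they are fit exactly, by taking every table equal to $Y$. Suppose instead that they are uniform. The family of Lemma~\ref{lem:count}(b) on the sample points has $2^{O(\kappa^{2a})}=2^{o(D)}$ members. By Hoeffding's inequality, with probability $1-o(1)$ all of them have empirical correlation at most $2\delta$ with the labels. Then \eqref{eq:loss} gives the bound on the loss. An algorithm as in the statement, repeated a constant number of times, would thus contradict the assumption.
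\end{proof}

\section{Conclusion and final remarks}\label{sec:concl}

A normalized ReLU network is specified, to constant accuracy, by $O(\kappa)$ bits. We have shown that a constant fraction of these bits can serve as a random access memory, even at width two, and that a sample can force this memory to contain the solution of a hard problem. This rules out a polynomial dependence on the depth, and it shows that the enumeration behind the linear program of \cite{BMP} is close to optimal.

Three gaps remain. First, our bounds differ by a polylogarithmic factor in the exponent. The loss comes entirely from Theorem~\ref{thm:pcp}, and label cover instances of linear size would give $2^{\Theta(\kappa)}$. Second, the reduction is randomized. Third, we rule out arbitrary polynomial overparameterization only under a cryptographic assumption, and we do not know how to do so from $\mathrm{NP}\neq\mathrm{RP}$. All of our lower bounds concern specially constructed data, and they leave room for fast training under natural distributional assumptions.

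\appendix

\section{Networks of width one}\label{sec:one}

\begin{proposition}
For either loss, \eqref{eq:erm} can be solved over $\cN(1,k)$ to additive error $\epsilon$ in time polynomial in $k$, $1/\epsilon$ and the input length.
\end{proposition}

\begin{proof}
On $[-1,1]$, the first $i$ layers compute a function of the form $\med(l,sx+c,u)$, where $\med$ is the median, $|s|\le1$ and $|c|,|l|,|u|\le i+1$. Indeed, we start from $(s,c,l,u)=(1,0,-1,1)$. A layer $z\mapsto\sigma(az+b)$ replaces this tuple by
\[
\big(as,\ ac+b,\ \sigma(al+b),\ \sigma(au+b)\big),
\]
and the output layer does the same without $\sigma$.

Let $1/\gamma$ be an integer. We build lists of partial networks layer by layer. Extend each listed network by all $a,b\in\gamma\mathbb Z\cap[-1,1]$. Then keep one network for each occupied cell of a grid of side $\gamma$ in the space of tuples. Every list has $O((k/\gamma)^4)$ members.

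Consider any network in $\cN(1,k)$. Each of its layers is $1$-Lipschitz, so earlier errors do not grow. Rounding the parameters of layer $i$ adds a uniform error of at most $(i+1)\gamma$, and passing to the representative of a cell adds at most $2\gamma$. Hence the final list contains a network within $O(k^2\gamma)$ of it. Both losses are $O(k)$-Lipschitz on the relevant range. So we take $\gamma$ to be a small multiple of $\epsilon/k^3$ and return the best listed network.
\end{proof}

\end{document}
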